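# A Short Proof of Attainability for Semivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that the single-period mean–semivariance problem, with finitely many securities of finite variance, has an optimal portfolio whenever it is feasible. This note proves their theorem in a few lines, under the same hypotheses. The $L^1$ norm of a centred payoff is at most twice the square root of its semivariance, so the sublevel sets are compact in the finite-dimensional space of centred payoffs. No case distinction or removal of redundant securities is needed. We also give short proofs for the below-target model in an arbitrage-free market, and for nonnegative lower semi-continuous risk functions that tend to infinity with the loss. An example shows that an additional closed convex constraint can destroy attainability when securities are redundant.

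KEY WORDS: single period, semivariance, mean absolute deviation, attainability, redundant securities, downside risk

## 1 Introduction

Semivariance, proposed by Markowitz (1959), charges an investor only for outcomes below the mean or below a fixed target. When short sales are allowed, the set of portfolios is unbounded and it is not obvious that the least semivariance is attained. In continuous time it typically is not (Jin, Yan and Zhou 2005). For a single period and returns of finite variance, Jin, Markowitz and Zhou (2006), henceforth JMZ, showed that the below-mean problem has a solution whenever it is feasible, even if the covariance matrix is singular or the market admits arbitrage.

Their proof eliminates the constraints, in two cases, and passes to a linearly independent subfamily of the remaining random variables. It then solves an auxiliary minimization problem on the product of an interval and a sphere, and argues separately according to whether the auxiliary value is zero or positive. Related existence results assume a non-degenerate market. Rockafellar, Uryasev and Zabarankin (2006) treat general deviation measures, which include the square root of the below-mean semivariance. Herdegen and Khan (2022, Theorem 3.11) treat positively homogeneous risk measures, and Cesarone, Corradini and Giunta (2026, Appendix B) treat long-only semivariance models. The last two contain the shortest argument we have found: show that the risk is positive away from the origin, minimize it over a sphere, and rescale. To obtain the theorem of JMZ in this way, one must also dispose of the degenerate directions.

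The proof below omits all of these steps. It uses the inequality

$$E|X| = 2EX^- \le 2\big(E[(X^-)^2]\big)^{1/2}\qquad\text{whenever } EX=0,$$

and applies it to payoffs instead of portfolio weights. The left side is a norm on payoffs in every market, degenerate or not, so the inequality is itself the required coercivity estimate. Neither ingredient is new. The inequality is familiar from the comparison of semideviations (Ogryczak and Ruszczyński 1999), and optimizing over payoffs is customary in quadratic hedging (see, e.g., Czichowsky and Schweizer 2013). Our contribution is the observation, which we have not seen elsewhere, that together they settle the existence question.

Section 2 states the models, and Section 3 gives one lemma for each. Section 4 derives the theorems and examines additional constraints. Section 5 treats general downside risk. The complete proof of the main theorem consists of Lemma 3.1 and the short deduction following Theorem 4.1.

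## 2 Models

Let $\xi=(\xi_1,\dots,\xi_n)'$ be the vector of total returns of $n$ securities, defined on a probability space $(\Omega,\mathcal F,P)$. Until Section 5, each $\xi_i$ has finite variance. Put $r:=E\xi$ and $R:=\xi-r$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones. A portfolio $x\in\mathbb R^n$ costs $x'\mathbf 1$, pays $x'\xi$, and has centred payoff $x'R$. Write $t^-:=\max(-t,0)$.

Given a budget $a$ and an expected payoff $z$, the *below-mean* problem is

$$\text{minimize } E\big[((x'R)^-)^2\big]\quad\text{over } F:=\{x\in\mathbb R^n: x'\mathbf 1=a,\ x'r=z\}. \tag{1}$$

Given a budget $a$ and a target $b$, the *below-target* problem is

$$\text{minimize } E\big[((x'\xi-b)^-)^2\big]\quad\text{subject to } x'\mathbf 1=a. \tag{2}$$

We identify random variables that agree almost surely, write $\|\cdot\|_p$ for the norm of $L^p$, and set

$$s(X):=\|X^-\|_2 .$$

The two objectives are the squares of $s(x'R)$ and $s(x'\xi-b)$. Since $|X^- -Y^-|\le|X-Y|$, we have

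$$|s(X)-s(Y)|\le\|X-Y\|_2 , \tag{3}$$

so $s$ is continuous.

## 3 Two Lemmas

We use the textbook facts about a finite-dimensional real vector space: all norms on it are equivalent, its affine subspaces are closed, and its closed bounded subsets are compact. In particular, "closed" and "bounded" do not depend on the norm.

**Lemma 3.1** *Let $V$ be a finite-dimensional subspace of $L^2$ whose elements have mean zero. Then $s$ attains its minimum on every nonempty closed set $K\subset V$.*

*Proof.* Taking expectations in $|X|=X+2X^-$ and using the Cauchy–Schwarz inequality gives

$$\|X\|_1=2EX^-\le 2s(X),\qquad X\in V. \tag{4}$$

Fix $X_0\in K$. The set $\{X\in K: s(X)\le s(X_0)\}$ is bounded by (4) and closed by (3), hence compact. The continuous function $s$ has a minimizer on this set, and that point minimizes $s$ on $K$. $\square$

The second lemma is needed only for the below-target model. Payoffs are then no longer centred, and we use the known sphere argument described in the introduction.

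**Lemma 3.2** *Let $A\in L^2$, and let $V$ be a finite-dimensional subspace of $L^2$ whose only nonnegative element is $0$. Then $X\mapsto s(A+X)$ attains its minimum on every nonempty closed set $K\subset V$.*

*Proof.* We may assume $V\ne\{0\}$. On the compact set $\{X\in V:\|X\|_2=1\}$ the function $s$ is continuous and positive, so it has a minimum $c>0$. By (3) and positive homogeneity,

$$s(A+X)\ge s(X)-\|A\|_2\ge c\|X\|_2-\|A\|_2,\qquad X\in V.$$

The sublevel sets in $K$ are therefore compact, and we conclude as before. $\square$

## 4 Main Results

We begin with the main theorem of JMZ (their Theorem 4.1).

**Theorem 4.1** *Let the returns have finite variances, and let $a,z\in\mathbb R$. Problem (1) has an optimal solution if and only if $F\neq\emptyset$.*

*Proof.* Necessity is clear. If $F\neq\emptyset$, then $K:=\{x'R:x\in F\}$ is a nonempty affine subspace of $V:=\operatorname{span}(R_1,\dots,R_n)$, hence closed. By Lemma 3.1 some $X^*\in K$ minimizes $s$ on $K$. Any $x^*\in F$ with $(x^*)'R=X^*$ solves (1). $\square$

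**Remark 4.1** The equivalence of norms is only a convenience here, and one explicit matrix can replace it. Let

$$M:=E\left[\frac{RR'}{1+|R|}\right],$$

where $|\cdot|$ is the Euclidean norm. By (4),

$$|Mx|=\left|E\left[(x'R)\frac{R}{1+|R|}\right]\right|\le E|x'R|\le 2s(x'R).$$

Moreover $Mx=0$ implies $x'R=0$ a.s., because $x'Mx=E[(x'R)^2/(1+|R|)]$. Thus $s(x'R)=\varphi(Mx)$, where $\varphi(y):=s((M^+y)'R)$ and $M^+$ is the pseudo-inverse of $M$. The function $\varphi$ is continuous and satisfies $\varphi(y)\ge|y|/2$ on the affine subspace $M(F)$ of $\mathbb R^n$. It therefore attains its minimum there when $F\ne\emptyset$, which proves Theorem 4.1 again.

This version also locates the solutions. If the covariance matrix is nonsingular, the least eigenvalue $\lambda$ of $M$ is positive, and every optimal $x^*$ satisfies $|x^*|\le 2s(x_0'R)/\lambda$ for any $x_0\in F$.

For the below-target model, JMZ impose the absence of arbitrage and show by example that it cannot simply be dropped.

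**Assumption (A)** If $h'\mathbf 1=0$ and $h'\xi\ge0$ a.s., then $h'\xi=0$ a.s.

**Theorem 4.2** *Let the returns have finite variances and satisfy (A). Then problem (2) has an optimal solution for all $a,b\in\mathbb R$.*

*Proof.* Fix $x_0$ with $x_0'\mathbf 1=a$, and put $A:=x_0'\xi-b$ and $V:=\{h'\xi:h'\mathbf 1=0\}$. As $x$ ranges over the feasible portfolios, $x'\xi-b$ ranges over $A+V$. By (A), the only nonnegative element of $V$ is $0$. Apply Lemma 3.2 with $K=V$. $\square$

Both proofs use the constraints only to ensure that the set of payoffs is closed. This gives the following extension.

**Corollary 4.1** *Add to (1) or (2) the constraint $x\in C$, where $C\subset\mathbb R^n$ is closed, and suppose that the problem is feasible. Assume finite variances and, for (2), Assumption (A). Then an optimal solution exists in each of the following cases:*

(i) *$C$ is a polyhedron;*

(ii) *no $h\ne0$ satisfies both $h'\mathbf 1=0$ and $h'\xi=0$ a.s.*

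*Proof.* Let $K$ be the image of the new feasible set under $x\mapsto x'R$ for (1), and under $x\mapsto(x-x_0)'\xi$ for (2). By the lemmas, it suffices to show that $K$ is closed. In case (i), $K$ is an affine image of a polyhedron, hence a polyhedron (Rockafellar 1970, Theorem 19.3). In case (ii), the map is injective on the affine subspace defined by the equality constraints. It is then a homeomorphism of that subspace onto an affine subspace of $V$, so $K$ is closed. $\square$

The introduction and Remark 4.1 of JMZ state that any closed constraint set may be added to (1). That statement needs a qualification such as (i) or (ii), although their numbered theorems are unaffected.

**Example 4.1** Let $\xi_1=\xi_2=1$, and let $\xi_3$ equal $0$ or $2$ with probability $1/2$ each. Take $a=z=1$ and the closed convex set

$$C:=\{x\in\mathbb R^3: x_2>0,\ x_2x_3\ge1\}.$$

Both equality constraints in (1) read $x'\mathbf 1=1$, and they serve only to determine $x_1$. The semivariance is $x_3^2/2$, and $x_3$ ranges over $(0,\infty)$. The infimum is $0$ and is not attained. The obstruction, a closed set whose projection is not closed, is also known in constrained mean–variance hedging (Czichowsky and Schweizer 2013).

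## 5 Extensions to General Downside Risk

We now drop the assumption of finite variances and replace $(t^-)^2$ by a function $f$ such that

$$f:\mathbb R\to[0,\infty)\ \text{ is lower semi-continuous and }\ \lim_{t\to-\infty}f(t)=+\infty. \tag{5}$$

The two problems become

$$\text{minimize } Ef(x'R)\quad\text{over } x\in F, \tag{6}$$

$$\text{minimize } Ef(x'\xi-b)\quad\text{subject to } x'\mathbf 1=a, \tag{7}$$

where the value $+\infty$ is allowed. Since $f$ may grow slowly, (4) no longer suffices. We use instead the normalization argument familiar from one-period utility maximization (Föllmer and Schied 2004, Section 3.1), again applied to payoffs.

**Lemma 5.1** *Let $f$ satisfy (5), let $A$ be a real random variable, and let $V$ be a finite-dimensional space of real random variables whose only nonnegative element is $0$. Then $X\mapsto Ef(A+X)$ attains its infimum on $V$.*

*Proof.* We may assume that the infimum is finite. Fix a norm $\|\cdot\|$ on $V$. Convergence in this norm is convergence of the coordinates in a basis, so it implies almost sure convergence. Let $(X_k)$ be a minimizing sequence.

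If $(X_k)$ is unbounded, then along a subsequence $\|X_k\|\to\infty$ and $X_k/\|X_k\|\to Y\in V\setminus\{0\}$. The event $\{Y<0\}$ has positive probability, and on it $A+X_k\to-\infty$ a.s. Fatou's lemma gives $Ef(A+X_k)\to+\infty$ along the subsequence, a contradiction.

Hence a subsequence converges to some $X^*\in V$. Along it, lower semi-continuity and Fatou's lemma give $Ef(A+X^*)\le\liminf_k Ef(A+X_k)$. $\square$

**Theorem 5.1** *Let $f$ satisfy (5).*

(i) *If the returns are integrable, problem (6) has an optimal solution if and only if $F\ne\emptyset$.*

(ii) *Under (A), problem (7) has an optimal solution for all $a,b\in\mathbb R$.*

*Proof.* For (i), necessity is clear. Given $x_0\in F$, apply Lemma 5.1 with $A:=x_0'R$ and $V:=\{h'R:h'\mathbf 1=h'r=0\}$. A nonnegative element of $V$ has mean zero and so vanishes. For (ii), apply the lemma with $A$ and $V$ as in the proof of Theorem 4.2. $\square$

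**Remark 5.1** Theorem 5.1 contains Theorems 5.1 and 5.2 of JMZ. There $f$ is nonnegative, lower semi-continuous and positive on $(-\infty,0)$, and it satisfies $f(kt)\ge g(k)f(t)$ for some $g$ with $g(k)\to\infty$ as $k\to\infty$. Taking $t=-1$ yields (5). Condition (5) is strictly weaker. It admits $f(t)=\log(1+t^-)$, for which letting $t\to-\infty$ forces $g(k)\le1$ for every $k>0$.
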